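# The Price of Non-Reversibility in Convex Comparisons of Sample Path and Independent Gradient Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient estimates are averages along one path of a Markov chain, but baselines and critics are most easily analyzed for independent samples. Greensmith, Bartlett and Baxter (2004) connect the two settings with variance bounds. For non-reversible chains their bounds lose a factor that grows with the number of states or with the path length. This loss is known to be removable for the variance. We show that a loss is unavoidable when all convex error measures are considered, and we determine its order.

For a stationary finite ergodic chain with mixing time at most $\tau$, a centered vector average over $T\ge\tau$ steps is dominated in convex order by $\kappa$ times an average of $n=\lceil T/\tau\rceil$ independent samples with random signs and exponential weights. In the worst case, the smallest $\kappa$ has order $1$ for reversible chains, order $\ln(1+\min\{s,n\})$ for chains with at most $s\ge3$ states, and order $\ln(1+\min\{\rho,n\})$ when the time reversal mixes within $\rho\tau$ steps. We obtain the sharp dependence on $\rho$ and $n$, up to absolute constants, for every weight distribution, and we do the same for expected norms. The lower bounds are attained by actor-critic estimates that use the true value function and the optimal baseline.

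**Keywords:** policy gradient, mixing time, time reversal, convex order, regeneration

## 1. Introduction

A policy gradient method observes a controller for $T$ steps and averages a vector computed at each step. These vectors are dependent. To choose a baseline or a critic, one would like to study independent samples from the stationary distribution, and then transfer the conclusions to the sample path.

Greensmith et al. (2004, Section 4) make this transfer for the variance. Let $\tau$ be the mixing time. For a reversible chain they bound the variance of the average of $f$ by a constant times $\tau\operatorname{Var}(f)/T$. For a general chain on a state space $\mathcal S$ they lose a further factor of $\sqrt{|\mathcal S|}$ or, for bounded $f$, a factor logarithmic in $T$. The covariance inequality of Ibragimov (1962) removes both factors; see also Paulin (2015). This might suggest that reversibility was only a convenience of the proof.

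The variance is only one measure of error. Mirror ascent measures a gradient error in a dual norm. Selecting a critic from a class calls for a bound on the largest error in the class. Other analyses need the expected overshoot of a threshold. Each of these is a convex function of the error. We ask how far the transfer can be improved if it is to hold for all convex functions at once.

We compare the path with about $T/\tau$ independent samples. The samples are given random weights, because a chain can remain near one state for an unusually long time. The *price* of a chain is the factor by which this weighted average must be enlarged to dominate the path average. For stationary finite ergodic chains we find the following.

- With exponential weights, the price of a reversible chain is bounded by an absolute constant, in every dimension.
- Without reversibility, the worst price for these weights is logarithmic in the smaller of $|\mathcal S|$ and $T/\tau$, even for scalar functions. The cause is slow mixing of the time reversal.
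- Some heavier weights give a bounded price for all chains, and an integral test identifies exactly which.

Thus the distinction that Greensmith et al. draw between reversible and general chains is real, although the variance does not detect it.

The closest comparison results we know concern exponential moments. León and Perron (2004) obtain Hoeffding bounds for reversible chains by a comparison with the chain that either stays put or resamples. Miasojedow (2014) and Fan et al. (2021) extend this approach to non-reversible chains, and Naor et al. (2020) prove dimension-free moment bounds in $L_p$ spaces. These results treat particular losses. They assume a spectral gap in place of a mixing time, so ours do not contain them.

For suprema of empirical processes, blocking (Yu, 1994) loses a logarithm in the sample size. Regeneration (Adamczak, 2008; Bertail and Portier, 2019) gives bounds in terms of sums over whole cycles, whose distribution depends on the transition matrix. Our comparison variable depends only on the stationary distribution of $f$, the weights and $n$. We are not aware of an earlier comparison of this kind for all convex functions of a vector, or of the matching lower bounds.

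## 2. Overview of Paper

Section 3 defines the chains, the convex order and the price. Section 4 states the main results. Section 5 constructs the examples that prove the lower bounds. Section 6 applies both bounds to gradient estimates. The upper bounds are proved in Appendix A, and the remaining results of Section 4 in Appendix B.

## 3. Background

Throughout, $c$ and $C$ denote positive absolute constants, and $x\asymp y$ means $cy\le x\le Cy$.

### 3.1 System Model

Let $M=(\mathcal S,P)$ be a finite ergodic Markov chain with stationary distribution $\pi$. Write $d_t=\max_{i,j}\mathrm d_{TV}(P_i^t,P_j^t)$. The *mixing time* is the least $t\ge1$ with $d_t\le e^{-1}$. If it is at most $\tau$, then
$$\max_i \mathrm d_{TV}(P_i^t,\pi)\le d_t\le e^{-\lfloor t/\tau\rfloor}\tag{1}$$
(Greensmith et al., 2004, Notes 3 and 4). The *time reversal* of $M$ has transition probabilities $P^*_{ij}=\pi_jP_{ji}/\pi_i$.

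**Definition 1.** *For integers $\tau,\rho\ge1$, let $\mathcal C(\tau,\rho)$ be the class of finite ergodic chains with mixing time at most $\tau$ whose reversal has mixing time at most $\rho\tau$. We also allow $\rho=\infty$, which places no condition on the reversal.*

A reversible chain with mixing time at most $\tau$ belongs to $\mathcal C(\tau,1)$.

We always take $X_0\sim\pi$, an integer $T\ge\tau$, and a function $f:\mathcal S\to\mathbb R^K$ with $\mathbb E_\pi f=0$. We write
$$\bar f_T=\frac1T\sum_{t=0}^{T-1}f(X_t),\qquad n=\lceil T/\tau\rceil,\qquad k=\min\{n,K\}.$$

### 3.2 Convex Order

For integrable random vectors, $A\preceq B$ means that $\mathbb E\Phi(A)\le\mathbb E\Phi(B)$ for every convex $\Phi:\mathbb R^K\to\mathbb R$. The symbols $\varepsilon_i$ denote independent uniform signs, independent of everything else.

**Note 1.** *We use the following standard consequences of Jensen's inequality.*

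- (a) *$\mathbb E[B\mid\mathcal G]\preceq B$. In particular, adding an independent centered vector increases a vector in this order.*
- (b) *If $B$ is centered and $0\le\theta\le\theta'$, then $\theta B\preceq\theta'B$.*
- (c) *The order is preserved under sums of independent vectors.*
- (d) *If $A_1\preceq B$ and $A_2\preceq B$, then $A_1+A_2\preceq2B$.*
- (e) *For fixed vectors $x_i$ and numbers $a_i\in[0,1]$, we have $\sum_i\varepsilon_ia_ix_i\preceq\sum_i\varepsilon_ix_i$.*

### 3.3 Weighted Independent Samples

A *weight* is a random variable $\xi\ge0$ with $\mathbb E\xi=1$. With all variables independent, $\xi_i$ distributed as $\xi$, and $W_i\sim\pi$, put
$$\hat f_n=\frac1n\sum_{i=1}^n\varepsilon_i\xi_if(W_i).$$

**Definition 2.** *The price and the norm price of $(M,f)$ are*
$$\kappa=\inf\{\theta>0:\bar f_T\preceq\theta\hat f_n\},$$
$$\kappa_{\rm norm}=\inf\{\theta>0:\mathbb E\|\bar f_T\|\le\theta\,\mathbb E\|\hat f_n\|\text{ for every norm on }\mathbb R^K\}.$$

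Let $Q$ be a nonincreasing function such that $Q(U)$ is distributed as $\xi$ when $U$ is uniform on $(0,1)$. For $u\ge0$ define
$$q(u)=e^u\int_0^{e^{-u}}Q(x)\,dx,$$
the mean of the largest $e^{-u}$ fraction of the values of $\xi$. The function $q$ is continuous and nondecreasing, and $1\le q(u)\le e^u$. For every nonnegative convex $\psi$,
$$\psi(q(u))\le e^u\,\mathbb E\psi(\xi),\qquad\qquad \mathbb E\left(\frac{\xi}{q(u)}-1\right)_+\le e^{-u}.\tag{2}$$
The first inequality is Jensen's inequality on $\{U\le e^{-u}\}$. The second holds because $Q(U)\le q(u)$ off this event.

Our results are expressed in terms of
$$\lambda_\rho(L)=\int_0^L\frac{du}{q(u+L/\rho)},\qquad \Lambda_\rho(N)=\sup_{0<L\le N}\lambda_\rho(L).$$

**Note 2.** *Substituting $u=Lx$ shows that $\lambda_\rho(L)/L$ is nonincreasing and at most $1$. Hence $\Lambda_\rho(aN)\le a\Lambda_\rho(N)$ for $a\ge1$. Also $\Lambda_\rho(1)\ge\int_0^1e^{-u-1}du>1/5$.*

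## 4. Dependent Samples

Our main result determines the worst price for every weight.

**Theorem 1.** *For every weight $\xi$, all $\tau$ and $\rho$ as in Definition 1, every $T\ge\tau$ and every $K\ge1$,*
$$\sup_{M\in\mathcal C(\tau,\rho),\,f}\kappa\asymp\Lambda_\rho(n),\qquad\qquad\sup_{M\in\mathcal C(\tau,\rho),\,f}\kappa_{\rm norm}\asymp\Lambda_\rho(\ln(ek)).$$
*For $\rho=1$, both statements also hold with the suprema restricted to reversible chains.*

The lower bounds are proved in Section 5 and the upper bounds in Appendix A.

Let $E$ be exponential with mean one. The weight $\xi=E$ has $q(u)=1+u$, and therefore
$$\Lambda_\rho(N)=\lambda_\rho(N)=\ln\left(1+\frac{N}{1+N/\rho}\right)\asymp\ln(1+\min\{\rho,N\}).\tag{3}$$
The weight $\xi=E^2/2$ has $q(u)=1+u+u^2/2$. Theorem 1 gives the following orders for the worst price.

| Losses and chains | $\xi=1$ | $\xi=E$ | $\xi=E^2/2$ |
|---|---|---|---|
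| Convex, reversible | $n$ | $1$ | $1$ |
| Convex, $\mathcal C(\tau,\rho)$ | $n$ | $\ln(1+\min\{\rho,n\})$ | $1$ |
| Norms, reversible | $\ln(ek)$ | $1$ | $1$ |
| Norms, $\mathcal C(\tau,\rho)$ | $\ln(ek)$ | $\ln(1+\min\{\rho,\ln(ek)\})$ | $1$ |

We can also say exactly which weights give a bounded price.

**Corollary 2.** *Fix a weight $\xi$, and consider chains with mixing time at most $\tau$. The price is bounded uniformly in $\tau$, $T$, $K$ and $f$*

1. *over reversible chains if and only if $\sup_{u>0}u/q(u)<\infty$;*
2. *over all chains if and only if $\int_0^\infty du/q(u)<\infty$.*

*The same conditions characterize boundedness of the norm price.*

*Proof.* Apply Theorem 1, using $L/q(2L)\le\lambda_1(L)\le L/q(L)$ and $\lambda_\infty(L)=\int_0^Ldu/q(u)$. ∎

Taking $\xi=E^2/2$ and the squared Euclidean loss recovers the bound $\operatorname{Var}(\bar f_T)\le C\tau\operatorname{Var}_\pi(f)/T$ for all chains. Exponential weights pass the first test and fail the second. The next theorem measures this failure in terms of the number of states.

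**Theorem 3.** *Let $\xi$ be exponential and let $s\ge3$ be an integer. Over all chains with mixing time at most $\tau$ and at most $s$ states, and all $f$,*
$$\sup\kappa\asymp\ln(1+\min\{s,n\}).$$

Exponential weights have a direct meaning. The *sticky chain* is
$$P=e^{-1/\tau}I+(1-e^{-1/\tau})\mathbf 1\pi',$$
the comparison chain of León and Perron (2004). It is reversible and has mixing time at most $\tau$.

**Theorem 4.** *Let $\xi$ be exponential. For every $\pi$, every centered $f$ and every norm, the sticky chain satisfies $\mathbb E\|\bar f_T\|\asymp\mathbb E\|\hat f_n\|$.*

Theorems 3 and 4 are proved in Appendix B. Together with Theorem 1, Theorem 4 shows that for each $\pi$, $f$ and norm, the sticky chain is within a constant factor of the worst reversible chain with mixing time at most $\tau$. The middle column of the table shows that this extremal property fails for non-reversible chains.

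## 5. Lower Bound Examples

### 5.1 Marked Restart Chains

Consider a chain on a finite set of *levels*, where level $a$ has a value $v(a)\ge0$. From level $a$ the chain *restarts* with probability $r(a)>0$, and then draws its next level from a fixed distribution $\nu$ of full support. Otherwise it moves, or stays put, without restarting. Let $\sigma$ be the stationary distribution of the level. The restarts divide time into *runs*.

Give each run an independent *mark* $m$. The mark is $0$ with probability $1-\delta$, and is otherwise uniform on the signed coordinate vectors $\pm e_1,\dots,\pm e_K$. For $0<\delta<1$ the pair $(a,m)$ is a finite ergodic chain, and its two coordinates are independent under its stationary distribution. Put $f(a,m)=v(a)m$.

Given $y>0$, call a run *successful* if its values sum to at least $\tau y$ within its first $\lfloor T/2\rfloor$ steps.

**Lemma 5.** *Suppose that $n\ge200$ and $r(a)\ge1/(2\tau)$ for all $a$. Suppose also that, for some $\alpha>0$,*

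1. *a run started from $\nu$ is successful with probability at least $\alpha$;*
2. *$\sum_a\sigma_a\mathbb E(\xi v(a)-1)_+\le70\alpha$.*

*If $K=1$, then $\kappa\ge cy$ for some $\delta$. For any $K$, if $\alpha\ge k^{-1/2}$, then $\kappa_{\rm norm}\ge cy$ for some $\delta$.*

*Proof.* Write $W_i=(a_i,m_i)$. Let $\Pi$ count the pairs of samples whose marks are nonzero and lie on the same coordinate axis. Each axis receives at most $1+\Pi$ nonzero marks. Hence
$$\|n\hat f_n\|_\infty\le1+\Pi+\sum_{i:m_i\ne0}(\xi_iv(a_i)-1)_+,$$
and so
$$\mathbb E\big(\|n\hat f_n\|_\infty-1\big)_+\le(\delta n)^2/K+70\delta n\alpha.\tag{4}$$

We have $\lfloor T/2\rfloor\ge0.49n\tau$. The number of runs beginning at times $1,\dots,\lfloor T/2\rfloor$ therefore stochastically dominates a binomial variable with mean at least $0.24n$. If one of these runs is successful, it collects at least $\tau y$ before time $T$.

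Let $K=1$. Choose $\delta\le\alpha/n$ with $(1-\delta)^T\ge1/2$, and suppose that $\bar f_T\preceq\theta\hat f_n$. Then $T\bar f_T/\tau\preceq\theta n\hat f_n$. Apply the loss $(|x|-\theta)_+$ to both sides. By (4), its expectation on the right is at most $71\theta\delta n\alpha$.

On the left, keep only the outcomes in which exactly one run meeting $[0,T)$ has a nonzero mark. There are at most $T$ runs meeting $[0,T)$, and on average at least $n\alpha/5$ of them collect $\tau y$ in that interval. The expectation on the left is thus at least $\delta n\alpha(y-\theta)/10$. It follows that $\theta\ge y/711$.

For the second claim take $\delta=10/(n\alpha)\le10/\sqrt n<1$. Then (4) gives $\mathbb E\|n\hat f_n\|_\infty\le801$. By Chebyshev's inequality, with probability at least $5/6$ the first $\lceil n/10\rceil$ restarts occur by time $\lfloor T/2\rfloor$. The runs that follow these restarts are independent. Each is successful and has a nonzero mark with probability at least $10/n$.

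So with probability at least $1-e^{-1}-1/6>1/3$, some run contributes a vector of norm at least $\tau y$ to $T\bar f_T$. Averaging over the signs of the other marks and applying Jensen's inequality gives $\mathbb E\|T\bar f_T\|_\infty\ge\tau y/3$. Since $T\le n\tau$, we obtain $\kappa_{\rm norm}\ge y/2403$. ∎

### 5.2 Three Examples

In the first two examples, $L$ is an integer with $1\le L\le n/200$.

**Example 1 (a reversible chain).** Take a single level, with $r=1-e^{-1/\tau}\ge1/(2\tau)$ and $v=1/q(L)$. The marked chain is a sticky chain. A run lasts at least $L\tau$ steps with probability at least $e^{-L}$. By (2), the conditions of Lemma 5 hold with
$$\alpha=e^{-L},\qquad y=L/q(L)\ge\lambda_1(L).$$

The next example modifies the winning streak chain, a standard example of a chain that mixes faster than its reversal (Levin and Peres, 2017). A long run passes through every level and collects all of their values. An independent sample sees only one level.

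**Example 2 (a ladder).** Let $\rho<\infty$, $\gamma=e^{-1/\rho}$ and $p=\min\{1,2/\tau\}$. On the levels $1,\dots,L$ define distributions
$$\sigma_a\propto e^{-a},\qquad\nu_a\propto\sigma_a\big(1-\gamma\mathbf 1\{a>1\}\big).$$
At each step the chain stays put with probability $1-p$. From a level $a<L$ it climbs to $a+1$ with probability $p\gamma/e$. With the remaining probability it restarts from $\nu$. The values are
$$v(a)=\frac1{q\big(2(L-a)+L/\rho\big)}.$$

*Stationarity.* Under $\sigma$, the flow into a level $a>1$ by climbing is $p\gamma\sigma_a$. Writing $\bar r=\sum_a\sigma_ar(a)$, the flow into $a$ by restarting is
$$\bar r\nu_a=p\sigma_a\big(1-\gamma\mathbf 1\{a>1\}\big).\tag{5}$$
These flows sum to $p\sigma_a$, so $\sigma$ is stationary.

*Mixing.* We have $r(a)\ge p(1-e^{-1})\ge1/(2\tau)$. Hence the marked chain has $d_\tau\le(1-p(1-e^{-1}))^\tau\le e^{-1}$. Let $\omega$ be the distribution of a mark. By (5),
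$$P^*_{(b,m'),(a,m)}\ge\sigma_ar(a)\omega_m\frac{\nu_b}{\sigma_b}\ge p(1-\gamma)\,\frac{\sigma_ar(a)\omega_m}{\bar r}.$$
The last fraction is a probability distribution that does not depend on $(b,m')$. The reversal therefore has $d_{\rho\tau}\le(1-p(1-\gamma))^{\rho\tau}$. This bound equals $e^{-1}$ if $\tau=1$. If $\tau\ge2$ it is at most $e^{-1}$, because $p=2/\tau$ and $1-\gamma\ge1/(2\rho)$. So the marked chain is in $\mathcal C(\tau,\rho)$.

*Success of a run.* Since $\nu_1\ge\sigma_1\ge1-e^{-1}\ge\gamma/e$, a run starts at level $1$ and reaches level $L$ with probability at least $(\gamma/e)^L$. Given this event, its holding times $G_1,\dots,G_L$ are independent and geometric. They have mean $1/p\in[\tau/2,\tau]$ and second moment at most $2/p^2$. The Paley–Zygmund inequality gives
$$\Pr\Big\{\sum_av(a)G_a\ge\frac\tau4\sum_av(a)\Big\}\ge\frac18,$$
and Markov's inequality gives $\Pr\{\sum_aG_a>\lfloor T/2\rfloor\}\le1/16$. Moreover,
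$$\sum_av(a)\ge\frac12\int_0^{2L}\frac{du}{q(u+L/\rho)}\ge\frac{\lambda_\rho(L)}2.$$
The first condition of Lemma 5 thus holds with
$$\alpha=e^{-L-L/\rho}/16,\qquad y=\lambda_\rho(L)/8.$$

*Independent samples.* By (2) and $\sigma_a\le e^{1-a}$,
$$\sum_a\sigma_a\mathbb E(\xi v(a)-1)_+\le\sum_{a=1}^Le^{1-a}e^{-2(L-a)-L/\rho}\le\frac{16e}{1-e^{-1}}\,\alpha\le70\alpha.$$
This is the second condition.

**Example 3 (an independent sequence).** Let the $f(X_t)$ be independent, equal to $\pm1$ with probability $\delta/2$ each and to $0$ otherwise. This is a reversible three-state chain with mixing time $1$. We have $\mathbb E|\bar f_T|\ge\delta(1-\delta)^T$ and $\mathbb E|\hat f_n|\le\delta$. Both prices are at least $1/2$ when $\delta$ is small.

*Proof of the lower bounds in Theorem 1.* A scalar example embeds in $\mathbb R^K$ for any $K$. Put $N=n$ for the price and $N=\ln(ek)\le n$ for the norm price. First let $\rho<\infty$.

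Take an integer $L$ with $1\le L\le N/200$. In Examples 1 and 2 we have $\alpha\ge e^{-5L}$, which is at least $k^{-1/2}$ when $N=\ln(ek)$. Lemma 5 therefore gives a chain whose price, or norm price, is at least $c\lambda_\rho(L)$. For $\rho=1$ we use Example 1, which is reversible.

Now let $0<x\le N$. If $x\ge200$, then $L=\lfloor x/200\rfloor$ is admissible, and $\lambda_\rho(x)\le400\lambda_\rho(L)$ by Note 2. If $x<200$, then $\lambda_\rho(x)\le200$ and Example 3 suffices. Taking the supremum over $x$ proves the bounds.

The case $\rho=\infty$ follows because $\mathcal C(\tau,\rho)\subset\mathcal C(\tau,\infty)$ and $\lambda_\rho(x)\to\lambda_\infty(x)$ as $\rho\to\infty$. ∎

## 6. Gradient Estimates

Consider a finite partially observable Markov decision process with states $X_t$, observations $Y_t$ and actions $U_t$, controlled by a fixed reactive policy $\mu$. We study estimates of the form
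$$\Delta_T=\frac1T\sum_{t=0}^{T-1}\frac{\nabla\mu_{U_t}(Y_t)}{\mu_{U_t}(Y_t)}\Big(\mathrm V(X_{t+1},\dots,X_{t+S})-\mathrm b(Y_t)\Big),$$
where $\mathrm V$ and $\mathrm b$ are fixed functions. With $S=1$, the function $\mathrm V$ is a critic. Taking $\mathrm V$ to be a discounted sum of $S$ rewards gives the fixed-window form of GPOMDP (Baxter and Bartlett, 2001; Greensmith et al., 2004, Appendix C).

**Corollary 6.** *Suppose that the state chain is stationary and belongs to $\mathcal C(\tau,\rho)$, and that $T\ge\tau+S$. Put $n=\lceil T/(\tau+S)\rceil$, and form $\hat f_n$ from independent copies of the centered summand of $\Delta_T$. Then*
$$\Delta_T-\mathbb E\Delta_T\preceq C\Lambda_\rho(n)\,\hat f_n.$$

*Proof.* The windows $(X_t,Y_t,U_t,X_{t+1},\dots,X_{t+S})$ of positive probability form a Markov chain. Given the window at time $0$, the window at time $t\ge S$ is generated from $X_t$, whose distribution is a row of $P^{t-S}$. So this chain is ergodic, with mixing time at most $\tau+S$. The same argument in reverse bounds the mixing time of its reversal by $\rho\tau+S$. Apply Theorem 1 to $\mathcal C(\tau+S,\rho)$. ∎

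The constant does not depend on the dimension. We may therefore stack the estimates for any finite class of pairs $(\mathrm V,\mathrm b)$ and take the largest error as the loss. With $\xi=E^2/2$, the comparison costs only an absolute constant, whatever the size of the class.

The next result shows that the true value function and the best baseline do not escape the lower bounds.

**Theorem 7.** *For every finite ergodic $M$ and centered $f$, there is a controlled Markov decision process with $2|\mathcal S|$ states and two actions that has the following properties at the parameter $\theta=0$.*

1. *Its state chain has the same forward and reversed mixing times as $M$, and is reversible if $M$ is.*
2. *With the true discounted value function as critic and the zero baseline, the summands of $\Delta_T$ are the values of $f$ along a path of $M$.*
3. *With this critic, the zero baseline minimizes $\mathbb E\Phi(\Delta_T)$ over all state-dependent baselines, for every convex $\Phi$.*

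*Proof.* The states are pairs $(x,u)\in\mathcal S\times\{-1,1\}$, and the reward in state $(x,u)$ is $u$. An action $\tilde u\in\{-1,1\}$ leads to $(\tilde x,\tilde u)$ with $\tilde x\sim P_x$. The policy chooses $\tilde u$ with probability proportional to $\exp(\tilde u\,\theta'f(x))$.

At $\theta=0$ the actions are independent uniform signs, independent of the path $(x_t)$. This proves the first property, and shows that the discounted value of $(x,u)$ is $u$ for every discount factor. The score at time $t$ is $U_tf(x_t)$, so the summand is
$$f(x_t)-U_t\,\mathrm b(x_t,U_{t-1})f(x_t).$$
Setting $\mathrm b=0$ gives the second property. For any $\mathrm b$, the conditional expectation of $\Delta_T$ given $(x_t)$ is $\bar f_T$. Note 1(a) then gives the third. ∎

## 7. Conclusions

We have determined, up to absolute constants, the worst-case cost of replacing a stationary sample path by $\lceil T/\tau\rceil$ weighted independent samples. Exponential weights give a constant price for reversible chains. For other chains the worst price is logarithmic in the ratio of the reversed and forward mixing time bounds, up to a limit set by the path length.

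The results assume a stationary start and fixed baselines and critics, and we have not optimized the constants. The lower bound for convex losses uses rare events. For expected norms, the worst price with exponential weights is at most doubly logarithmic, but it is still unbounded.

## Appendix A. Proof of the Upper Bounds in Theorem 1

We cut the path into regeneration cycles, and replace the sum over each cycle by one randomly chosen and reweighted term. The selection probabilities are designed so that, conditionally on the selected state, its weight can be dominated by a multiple of $\xi$.

### A.1 Two Preliminary Lemmas

The first lemma is a version of the known relation between mixing and minorization (Aldous et al., 1997). We include a proof to fix the constants.

**Lemma 8.** *If $M$ has mixing time at most $\tau$, there is a distribution $\nu$ with $P^{4\tau}_{il}\ge\nu_l/\sqrt2$ for all $i,l$.*

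*Proof.* Put $u(i,j)=(1-P^{2\tau}_{ij}/\pi_j)_+$ and $\bar u(l)=\sum_j\pi_ju(j,l)$. By (1), $\sum_j\pi_ju(i,j)\le e^{-2}$ for all $i$, and hence $\sum_l\pi_l\bar u(l)\le e^{-2}$. Now
$$P^{4\tau}_{il}\ge\pi_l\sum_j\pi_j(1-u(i,j))(1-u(j,l))\ge\pi_l\big(1-e^{-2}-\bar u(l)\big)_+.$$
The right side does not depend on $i$, and its total mass is at least $1-2e^{-2}>1/\sqrt2$. ∎

Call $\varphi$ a *test function* if it is convex and even, with $\varphi(0)=0$. Such a function is nonnegative and is nondecreasing along rays from the origin. The next argument is in the spirit of Hoeffding's (1963) comparison of sampling with and without replacement.

**Lemma 9.** *Let $R_1,\dots,R_N$ be independent integrable vectors, and let $\tilde R_1,\dots,\tilde R_N$ be independent copies of an integrable vector $\tilde R$. If*
$$\frac1N\sum_{i=1}^N\mathbb E\varphi(R_i)\le\mathbb E\varphi(\tilde R)\quad\text{for every test function }\varphi,\tag{6}$$
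*then $\sum_i\varepsilon_iR_i\preceq2\sum_i\varepsilon_i\tilde R_i$.*

*Proof.* For each $i$, prepare a list of independent copies of $\varepsilon_iR_i$. Make $N$ draws, each time choosing a list uniformly and taking its first unused entry. The draws are independent, and their common distribution is the uniform mixture of those of the $\varepsilon_iR_i$.

Given the first entries of all the lists, the expected sum of the draws is $1-(1-1/N)^N\ge1/2$ times the sum of those entries. So $\sum_i\varepsilon_iR_i$ is dominated by twice the sum of the draws.

For convex $\Phi$, apply (6) to $\varphi(x)=(\Phi(x)+\Phi(-x))/2-\Phi(0)$. This shows that each draw is dominated by $\varepsilon_1\tilde R_1$. Note 1(c) completes the proof. ∎

### A.2 Regeneration of Two Copies

Let $Z_t=(X_t,X_t')$, $t\in\mathbb Z$, consist of two independent stationary copies of the chain. Write $\bar P$ for its transition matrix, and put $g(x,x')=f(x)-f(x')$. By Note 1(a),
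$$T\bar f_T\preceq\sum_{t=0}^{T-1}g(Z_t).\tag{7}$$
Let $h=4\tau$ and $N=\lceil T/h\rceil\le n$. *Epoch* $j$ consists of the times $jh,\dots,jh+h-1$.

Lemma 8 gives $\bar P^h(z,\cdot)\ge\bar\nu/2$, where $\bar\nu=\nu\otimes\nu$. We use the splitting construction of Athreya and Ney (1978) and Nummelin (1978). Given $Z$, draw independent coins $I_j\in\{0,1\}$ with
$$\Pr\{I_j=1\mid Z\}=\frac{\bar\nu(Z_{(j+1)h})}{2\bar P^h(Z_{jh},Z_{(j+1)h})}.$$
Forward in time, the joint process evolves as follows. The coin $I_j$ is fair, and is independent of the earlier coins and of the path up to time $jh$. The state $Z_{(j+1)h}$ is drawn from $\bar\nu$ if $I_j=1$, and from $2\bar P^h(Z_{jh},\cdot)-\bar\nu$ otherwise. The intermediate states are then drawn given the two endpoints.

Starting at epoch $0$, cut the path after each epoch whose coin is $1$. Call the pieces *cycles* $1,2,\dots$. The *skeleton* of a cycle is the list of first states of its epochs. Different cycles have independent skeletons. The path in a cycle depends only on its skeleton, the first state of the next skeleton, and its own independent randomness.

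It follows that the odd cycles are independent, and so are the even cycles. This holds both unconditionally and given $(I_j)_{j\ge0}$. Given these coins, the distribution of each cycle is invariant under exchanging the two copies, an operation that changes the sign of $g$.

Let $A$ be the number of zeros before the first one in $I_{-1},I_{-2},\dots$, and let $B$ be the corresponding number for $I_0,I_1,\dots$. For $0\le s<h$, let $p_i(a,b,s,z)$ be the probability that cycle $i$ has $a+b+1$ epochs and is in state $z$ at $ah+s$ steps after its start.

**Lemma 10.** *If $\Psi(a,b,z)\ge0$ is nondecreasing in $a$, then for $0\le s<h$,*
$$\frac1N\sum_{i=1}^N\sum_{a<N}\sum_{b,z}p_i(a,b,s,z)\Psi(a,b,z)\le3\,\mathbb E\Psi(A,B,Z_s).$$

*Proof.* For $i\ge2$, conditioning on $I_{-a-1}=1$ gives $p_i(a,b,s,z)=2\Pr\{A=a,B=b,Z_s=z\}$. These cycles contribute at most $2\mathbb E\Psi(A,B,Z_s)$.

By stationarity, $p_1(a,b,s,z)=\Pr\{A\ge a,B=b,Z_s=z\}$. By monotonicity of $\Psi$, each of the $N$ values of $a$ in the first cycle contributes at most $\mathbb E\Psi(A,B,Z_s)/N$. ∎

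The next lemma is the only place where the reversal is used. Put
$$J(a,b)=b+1+\frac{a+b+1}\rho.$$

**Lemma 11.** *There is an absolute constant $D\ge30$ such that, for $M\in\mathcal C(\tau,\rho)$, $0\le s<h$ and integers $b\ge0$,*
$$\Pr\{B\ge b\mid Z_s\}\le2^{1-b},\qquad\mathbb E\big[e^{J(A,B)/D}\mid Z_s\big]\le2.$$

*Proof.* The coins $I_1,I_2,\dots$ are independent of $Z_s$, which gives the first bound.

Let $\rho<\infty$ and $j\ge1$. The event $A\ge2j$ implies $I_{-2j}=\dots=I_{-j-1}=0$. Given the path from time $-jh$ onward, the probability of the latter event is a function of $Z_{-jh}$ with values in $[0,1]$ and mean $2^{-j}$. Apply (1) to both reversed copies. Given $Z_s$, the distribution of $Z_{-jh}$ is within $2e^{-\lfloor4j/\rho\rfloor}$ of $\pi\otimes\pi$ in total variation. Thus
$$\Pr\{A\ge2j\mid Z_s\}\le2^{-j}+2e^{1-4j/\rho}\le7\cdot2^{-j/\rho}.$$
Taking $j=\lfloor\rho x/2\rfloor$ gives $\Pr\{A/\rho\ge x\mid Z_s\}\le14\cdot2^{-x/2}$ for all $x\ge0$.

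Finally, $J(A,B)\le2(B+1)+A/\rho$, where the last term is absent if $\rho=\infty$. So $J(A,B)$ has a conditional exponential tail with absolute constants. The second bound follows for a large enough absolute $D$. ∎

### A.3 Selecting One Time from Each Cycle

Only the first $N$ epochs of each of the first $N$ cycles can meet $[0,T)$. Call these epochs *retained*.

A *selection rule* gives each retained epoch a number $w=w(a,b)\ge0$. Here $a$ and $b$ count the earlier and later epochs in its full cycle. We require that, in each cycle, the sum of $1/w$ over the retained epochs with $w>0$ be at most $1$. Let $F_w$ be the sum of $g(Z_t)$ over those $t\in[0,T)$ that lie in epochs with $w>0$.

Independently in each cycle, select at most one time. Each time in a retained epoch with $w>0$ is selected with probability $1/(hw)$. Put $R_i=hw\,g(Z_t)$ if time $t$ is selected in cycle $i$, and $R_i=0$ if no time is selected. For a test function $\varphi$,
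$$\mathbb E\varphi(R_i)=\frac1h\sum_{s<h}\ \sum_{\substack{a<N,\,b,\,z\\w(a,b)>0}}p_i(a,b,s,z)\,\frac{\varphi\big(hw(a,b)g(z)\big)}{w(a,b)}.\tag{8}$$

**Lemma 12.** *If these vectors $R_i$ satisfy (6), then $F_w\preceq4\sum_{i=1}^N\varepsilon_i\tilde R_i$.*

*Proof.* Let $F_{w,i}$ be the contribution of cycle $i$ to $F_w$. Given the coins $(I_j)_{j\ge0}$, the contributing times are fixed, so the $F_{w,i}$ with odd $i$ are independent and symmetric. Their sum therefore has the distribution of $\sum_{i\text{ odd}}\varepsilon_iF_{w,i}$.

Let $\chi_i$ indicate that cycle $i$ selects a time before $T$. Given the path and the coins, $\chi_iR_i$ has mean $F_{w,i}$. By Note 1(a) and (e),
$$\sum_{i\text{ odd}}\varepsilon_iF_{w,i}\preceq\sum_{i\text{ odd}}\varepsilon_i\chi_iR_i\preceq\sum_{i\text{ odd}}\varepsilon_iR_i.$$
The vector $R_i$ does not depend on the time at which its cycle starts, so the odd $R_i$ are independent. Add independent copies of the even terms and apply Lemma 9. This dominates the odd contribution by $2\sum_{i\le N}\varepsilon_i\tilde R_i$. The even contribution is treated in the same way, and Note 1(d) combines the two. ∎

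We will also use the following consequence of Note 1(a) and (d). If $G_i=f(W_i)-f(W_i')$ are independent copies of $g(Z_0)$, and $\zeta_i$ are independent integrable scalars that are independent of the $W_i$ and $W_i'$, then
$$\sum_{i\le N}\varepsilon_i\zeta_iG_i\preceq2\sum_{i\le n}\varepsilon_i\zeta_if(W_i).\tag{9}$$

### A.4 Convex Losses

Number the retained epochs of a cycle backward from the last one, as $j=1,2,\dots$, and call $j$ the *depth*. An epoch of depth $j$ has $j\le b+1$.

Fix an integer $H$ with $1\le H\le N$, and put $\Gamma=D\Lambda_\rho(H)$. By Note 2, $\Gamma\ge6$. In each cycle, let $L$ be the smaller of $H$ and the number of retained epochs. Give the epoch of depth $j\le L$ the number
$$w=\Gamma\,q\!\left(\frac{j+L/\rho}{D}\right),$$
and put $w=0$ at greater depths. This is a selection rule, because
$$\sum_{j=1}^L\frac1{q((j+L/\rho)/D)}\le\int_0^L\frac{du}{q((u+L/\rho)/D)}=D\lambda_\rho(L/D)\le\Gamma.$$

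Whenever $w>0$ we have $\Gamma\le w\le\Gamma q(J(a,b)/D)$. For a test function $\varphi$, the first inequality in (2) therefore gives
$$\frac{\varphi(hw\,g(z))}{w}\le\frac{e^{J(a,b)/D}}{\Gamma}\,\mathbb E\varphi\big(h\Gamma\xi g(z)\big).$$
The right side is nondecreasing in $a$. By (8) and Lemmas 10 and 11,
$$\frac1N\sum_{i=1}^N\mathbb E\varphi(R_i)\le\frac6\Gamma\,\mathbb E\varphi(h\Gamma\xi_1G_1).$$
Thus (6) holds with $\tilde R=h\Gamma\xi_1G_1$. Lemma 12 and (9) give $F_w\preceq8h\Gamma n\hat f_n$. Since $hn\le8T$,
$$F_w/T\preceq64D\,\Lambda_\rho(H)\,\hat f_n.\tag{10}$$

When $H=N$, the sum $F_w$ is the whole right side of (7). Hence $\kappa\le64D\Lambda_\rho(n)$. ∎

### A.5 Norms

Take $H=\min\{N,\lceil\log_2k\rceil+4\}$. Inequality (10) controls the epochs of depth at most $H$.

For $H<j\le N$, use the rule with $w=1$ at depth $j$ and $w=0$ elsewhere, and call its sum $F^{(j)}$. Apply Lemmas 10 and 11 to (8), with $\Psi(a,b,z)=\mathbf 1\{b\ge j-1\}\varphi(hg(z))$. This shows that (6) holds with $\tilde R=h\zeta_1G_1$, where the $\zeta_i$ are Bernoulli variables with mean $\beta_j=12\cdot2^{-j}<1$. By Lemma 12 and (9),
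$$\mathbb E\|F^{(j)}\|\le8h\,\mathbb E\Big\|\sum_{i\le n}\varepsilon_i\zeta_if(W_i)\Big\|.$$

Condition on the vectors $x_i=f(W_i)$. Their span has dimension at most $k$. By John's theorem (John, 1948), it carries a Euclidean norm with $|x|\le\|x\|\le\sqrt k\,|x|$. Hence
$$\mathbb E\Big\|\sum_i\varepsilon_i\zeta_ix_i\Big\|\le\Big(k\beta_j\sum_i|x_i|^2\Big)^{1/2}\le\sqrt{3k\beta_j}\ \mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|.$$
The second step follows from Hölder's inequality and $\mathbb E|\sum_i\varepsilon_ix_i|^4\le3(\sum_i|x_i|^2)^2$.

By Jensen's inequality, $\mathbb E\|\sum_i\varepsilon_if(W_i)\|\le n\mathbb E\|\hat f_n\|$. Our choice of $H$ gives $\sum_{H<j\le N}\sqrt{3k\beta_j}\le4$. Combining these bounds with (7) and (10),
$$\mathbb E\|\bar f_T\|\le\big(64D\Lambda_\rho(H)+256\big)\,\mathbb E\|\hat f_n\|.$$
Since $H\le5\ln(ek)$, Note 2 bounds the factor by $C\Lambda_\rho(\ln(ek))$. ∎

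## Appendix B. Proofs of Theorems 3 and 4

The proof of Theorem 3 uses the following lemma. Its use of the Cayley–Hamilton theorem follows Jerison (2013).

**Lemma 13.** *A finite ergodic chain with $s$ states and mixing time at most $\tau$ belongs to $\mathcal C(\tau,s\lceil\ln(16s)\rceil)$.*

*Proof.* Let $t=\tau\lceil\ln(16s)\rceil$, and measure matrices by their largest absolute row sum. By (1), $P^t-\mathbf 1\pi'$ has norm at most $1/(8s)$, so its eigenvalues have modulus at most $1/(8s)$. The matrix $G=(P^*)^t-\mathbf 1\pi'$ is similar to its transpose via $\operatorname{diag}(\pi)$, and so has the same eigenvalues.

For $j\ge1$ we have $G^j=(P^*)^{jt}-\mathbf 1\pi'$, so every power of $G$ has norm at most $2$. The Cayley–Hamilton theorem gives
$$\|G^s\|\le2\sum_{j=1}^s\binom sj(8s)^{-j}\le2(e^{1/8}-1)<e^{-1}.$$
Any two rows of $(P^*)^{st}$ are thus within $e^{-1}$ in total variation. ∎

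*Proof of Theorem 3.* The upper bound follows from Theorem 1, (3) and Lemma 13.

For the lower bound, put $L=\lfloor\min\{s,n\}/200\rfloor$. If $L=0$, use Example 3. Otherwise use Example 2 with scalar marks and $\rho=L$. It has $3L\le s$ states. By Lemma 5 and (3), its price is at least $c\ln(1+L/2)$ for a suitable $\delta$. ∎

*Proof of Theorem 4.* The upper bound follows from Theorem 1 and (3).

For the lower bound, construct the sticky chain by holding independent states $W_1,W_2,\dots$ for times $\lceil\tau\xi_1\rceil,\lceil\tau\xi_2\rceil,\dots$. Then $T\bar f_T=\sum_i\ell_if(W_i)$, where $\ell_i$ is the length of the part of the $i$th holding interval before time $T$. Given the holding times, the terms are independent and centered. The standard symmetrization inequality gives
$$\mathbb E\|T\bar f_T\|\ge\frac12\mathbb E\Big\|\sum_i\varepsilon_i\ell_if(W_i)\Big\|.$$

Suppose that $m=\lfloor T/(5\tau)\rfloor\ge1$, and put $\Theta=\sum_{i\le m}\xi_i$. On the event $\Theta\le4m$, the first $m$ intervals lie in $[0,T)$, so $\ell_i\ge\tau\xi_i$ for $i\le m$. By Note 1(e),
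$$\mathbb E\|T\bar f_T\|\ge\frac\tau2\,\mathbb E\big[\mathbf 1\{\Theta\le4m\}\,\|m\hat f_m\|\big].$$
The variable $\Theta$ is independent of $(\xi_i/\Theta)_{i\le m}$, and $\mathbb E[\Theta\mathbf 1\{\Theta>4m\}]\le\mathbb E\Theta^2/(4m)\le\mathbb E\Theta/2$. By homogeneity of the norm, the right side above is at least $(\tau/4)\mathbb E\|m\hat f_m\|$.

Since $n\le10m$, Note 1(a) and the triangle inequality give $\mathbb E\|n\hat f_n\|\le10\,\mathbb E\|m\hat f_m\|$. Hence $\mathbb E\|\bar f_T\|\ge\mathbb E\|\hat f_n\|/40$.

If $m=0$, the first interval covers $[0,T)$ with probability at least $e^{-5}$. In that case $\mathbb E\|\bar f_T\|\ge e^{-5}\mathbb E\|f(W_1)\|\ge e^{-5}\mathbb E\|\hat f_n\|$. ∎

## References

R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*, 13, 2008.

D. Aldous, L. Lovász, and P. Winkler. Mixing times for uniformly ergodic Markov chains. *Stochastic Processes and their Applications*, 71, 1997.

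K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Transactions of the American Mathematical Society*, 245, 1978.

J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

P. Bertail and F. Portier. Rademacher complexity for Markov chains: Applications to kernel smoothing and Metropolis–Hastings. *Bernoulli*, 25, 2019.

J. Fan, B. Jiang, and Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research*, 22, 2021.

E. Greensmith, P. L. Bartlett, and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. *Journal of Machine Learning Research*, 5:1471–1530, 2004.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

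I. A. Ibragimov. Some limit theorems for stationary processes. *Theory of Probability and its Applications*, 7, 1962.

D. Jerison. General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv preprint, 2013.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, 1948.

C. A. León and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Annals of Applied Probability*, 14, 2004.

D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

B. Miasojedow. Hoeffding's inequalities for geometrically ergodic Markov chains on general state space. *Statistics and Probability Letters*, 87, 2014.

A. Naor, S. Rao, and O. Regev. Concentration of Markov chains with bounded moments. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 2020.

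E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43, 1978.

D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electronic Journal of Probability*, 20, 2015.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 1994.
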